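\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Consistency Conditions and Minimax Rates for Intercept-Shifted Synthetic Controls under Weighted Parallel Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The event-time average treatment effect on the treated (ATT) is studied under staggered adoption and weighted parallel trends, with donor trends whose differences are bounded but otherwise arbitrary. Guggisberg (2025) states a consistency theorem for long pre-treatment periods. That theorem fails as stated, and the adoption calendar turns out to decide what is possible. With $J$ treated and $r\ge2$ never-treated units, let $S(r)$ be the share of treated units in the $r$ largest adoption cohorts. For every calendar, the minimax error is $\min\{1,S(r)+r/\sqrt J\}$ up to factors of $\log J$. If $r\le J^{1/2-\zeta}$ for some $\zeta>0$, uniformly consistent estimation is possible if and only if $S(r)\to0$. For $G$ cohorts of comparable size, the exact rate is $\min\{1,r/G+r\sqrt{\log J/J}\}$ whenever neither $G$ nor $r$ is close to $\sqrt J$. The rates are attained by an intercept-shifted estimator whose signed weights solve a convex program. It needs neither light tails nor a long pre-treatment period.
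\end{abstract}

\section{Introduction}

The synthetic-control method \citep{adh} was extended to staggered adoption by \citet[henceforth \textit{SCSA}]{bfr}, whose error bounds assume an autoregression or a factor model. \citet{gug} proposes to replace these models by \emph{weighted parallel trends}: the expected trend of each treated unit is a convex combination of donor trends. His Theorem~3 states that the partially pooled, intercept-shifted \textit{SCSA} estimator is then consistent. Its conditions include independent sub-exponential shocks, dispersed weights, vanishing pre-treatment imbalance, and a pre-treatment length that dominates the number of donors times the number of treated units.

Those conditions are not sufficient (Example~\ref{ex}). There are two obstacles. Donors that moved together before adoption can separate afterwards, so weights with the same fit can imply different counterfactuals. \citet{liu} shows that, for this reason, the effect on a single treated unit is in general only partially identified. In addition, noise in the donors biases the fitted weights, even in long panels \citep{fp}.

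This paper shows that staggering can overcome both obstacles. The trends of $r$ never-treated units can leave the span of their own past at no more than $r$ dates, and these dates matter little if no $r$ cohorts dominate the sample. The main task is to make this count stable under noise when nothing is assumed about the strength of the trends. The results are (i) a finite-sample bound for estimated weights (Theorem~\ref{thm:upper}), (ii) lower bounds for all estimators and all calendars (Theorem~\ref{thm:lower}), and (iii) a necessary and sufficient condition for consistency, together with minimax rates (Theorem~\ref{thm:sharp}).

Two earlier papers are closest. \citet{chen} gains by averaging over adoption dates, through a regret bound for one treated unit. That bound compares prediction risk with that of the best weights on noisy donors, and does not give consistency for the ATT. \citet{as} put signed weights on later cohorts, as is done here. They prove asymptotic normality for a fixed number of large cohorts, assuming that early factors and late loadings span the factor space. No spanning condition is used below, and cohorts may be single units. Other guarantees rest on well-behaved oracle weights \citep{sdid,ferman,hirsh} or on regularity of a low-rank model \citep{bbk}. I know of no earlier consistency theorem or minimax rate for the event-time ATT under the assumptions of Section~\ref{sec:ass}.

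Several ideas are borrowed. The pairing of unit and time weights comes from \citet{sdid}. Bounding bias through spectral and nuclear norms follows \citet{awz}. The determinant argument is a matrix form of the potential used in online regression \citep{vovk,aw}, and one lower bound uses the moment-matching priors of \citet{lns}.

\section{Setup and notation}

Units $i=1,\dots,N$ are observed at dates $t=1,\dots,T$. The adoption dates $T_i\in\{2,\dots,T,\infty\}$ are fixed and form the \emph{calendar}. There are $J\ge3$ treated units and $r=N-J\ge1$ never-treated units. Cohort $g$ consists of the $n_g$ units with $T_i=g$. Its share is $\pi_g=n_g/J$, and there are $G$ nonempty cohorts. For $x>0$ put
\[
S(x)=\text{the sum of the $\lceil x\rceil$ largest shares }\pi_g ,
\]
with $S(x)=1$ when $x\ge G$. Note that $S(yx)\le\lceil y\rceil S(x)$. Cohorts with the same value of $\lfloor\log_2n_g\rfloor$ form a \emph{size class}. The number of nonempty size classes is $H\le1+\log_2J$.

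The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

\paragraph{Observed data and estimand.}
Untreated outcomes are $Y^0_{it}=\mu_{it}+\varepsilon_{it}$, with $\mu_{it}$ non-random and $\E\varepsilon_{it}=0$. Fix an event time $k\ge0$ such that $T_j+k\le T$ for all treated $j$. If $\tau_{jk}$ is the effect on unit $j$ at date $T_j+k$, the estimand is $\ATT_k=J^{-1}\sum_j\tau_{jk}$.

\paragraph{Estimator.}
First remove a common trend and a pre-treatment mean from each treated unit:
\[
\hat\gamma_t=\frac1{N_t}\sum_{i:T_i>t}(Y_{it}-Y_{i1}),\qquad
Z_{jt}=Y_{jt}-\hat\gamma_t-\frac1{T_j-1}\sum_{s<T_j}(Y_{js}-\hat\gamma_s),
\]
where $N_t=|\{i:T_i>t\}|$. Divide each size class into \emph{strata} according to $g$ modulo $k+1$. Strata are handled separately. If a stratum has cohorts $g_1<\dots<g_p$, let $X_{ab}$ be the mean of $Z_{j,g_b+k}$ over cohort $g_a$. The entries of $X$ below the diagonal are untreated, and its diagonal carries the effects of interest.

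Halve $\{1,\dots,p\}$ repeatedly, cutting each interval $I$ with $|I|\ge2$ into its first $\lceil|I|/2\rceil$ elements $I^-$ and the remainder $I^+$. Let $\mathcal I_\ell$ collect the intervals cut at depth $\ell=0,1,\dots$, and write $V[I]$ for the $I^-\times I^+$ block of a matrix $V$. With $\rho=r+2$, let $\mathcal V$ be the set of upper-triangular $p\times p$ matrices such that, for all $I$ and $\ell$,
\[
\|V\|\le1,\qquad \|V[I]\|_*\le\rho,\qquad
\sum_{I\in\mathcal I_\ell}\|V[I]\|_*\le\rho\log J .
\]
Let $\mathcal W$ consist of the $W\in\mathcal V$ with positive diagonal and $\det W\ge J^{-\rho}$. This set is convex and compact, and it contains the identity. The weights solve the convex program
\begin{equation}\label{eq:prog}
\hat W\in\argmin_{W\in\mathcal W}q(WX),\qquad
q(R)=\max_{V\in\mathcal V}\sum_{a>b}R_{ab}V_{ba},
\end{equation}
with ties broken by the smallest Frobenius norm. For $a>b$, the entry $(WX)_{ab}$ is a scaled placebo gap of cohort $g_a$. Thus $q$ is the largest imbalance that admissible time weights $V$ can reveal.

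Writing $[x]$ for the truncation of $x$ to $[-6B,6B]$, with $B$ from Assumption~\ref{a:bound}, set
\[
\hat M_a=-\sum_{a'>a}\frac{\hat W_{aa'}}{\hat W_{aa}}X_{a'a},\qquad
\hat\tau_{g_a}=X_{aa}-[\hat M_a],\qquad
\widehat{\ATT}_k=\sum_g\pi_g\hat\tau_g .
\]
Each demeaned cohort is compared with a weighted sum of demeaned, not-yet-treated cohorts. As in \citet{di}, the weights may be negative and need not sum to one.

\section{Assumptions}\label{sec:ass}

The first assumption rules out anticipation and interference. As in \citet{gug}, treatment shifts the mean and leaves the shock unchanged.

\begin{assump}[Stable treatment]\label{a:sutva}
$Y_{it}=Y^0_{it}$ for $t<T_i$, and $Y_{it}-Y_{it}^0$ is non-random for $t\ge T_i$.
\end{assump}

\begin{assump}[Weighted parallel trends]\label{a:wpt}
Each treated unit $j$ has weights $w_{ij}\ge0$, summing to one and supported on $\{i:T_i>T_j+k\}$, such that
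\[
\mu_{jt}-\mu_{j,t-1}=\sum_iw_{ij}(\mu_{it}-\mu_{i,t-1}),\qquad 2\le t\le T_j+k .
\]
\end{assump}

The weights are unknown, may differ arbitrarily across treated units, and may sit on a single donor. \citet{gug} writes this condition for $t<T_j$ only. It has to reach the target date, since otherwise the counterfactual is unrestricted.

\begin{assump}[Bounded differences in trend]\label{a:bound}
For never-treated $i$, $\mu_{it}=\alpha_i+\gamma_t+h_{it}$ with $|h_{it}|\le B$, where $B$ is known.
\end{assump}

The effects $\alpha_i$ and $\gamma_t$ are unrestricted, and $h_{it}$ may jump at every date. Some bound is needed: letting $B\to\infty$ in Theorem~\ref{thm:lower}(a) makes the minimax error infinite.

\begin{assump}[Shocks]\label{a:shock}
At least one of the following holds.
\begin{enumerate}[(a)]
\item The $\varepsilon_{it}$ are independent and $\E\varepsilon_{it}^4\le\sigma^4$.
\item $\E\exp(\sum_{i,t}x_{it}\varepsilon_{it})\le\exp(\sigma^2\sum_{i,t}x_{it}^2/2)$ for every array $x$.
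\end{enumerate}
\end{assump}

Case (a) contains independent sub-exponential shocks and allows polynomial tails. Case (b) allows dependence across units and dates. The estimator uses neither $\sigma$ nor the individual variances.

\section{Results}

Theorem~\ref{thm:upper} bounds the error of the estimator, Theorem~\ref{thm:lower} bounds the error of every competitor from below, and Theorem~\ref{thm:sharp} combines the two. All three are proved in the appendix.

\begin{thm}[Finite-sample ATT error, estimated weights]\label{thm:upper}
Under Assumptions~\ref{a:sutva}--\ref{a:shock}, for every calendar and every $\delta\in(0,1]$,
\[
\E\bigl|\widehat{\ATT}_k-\ATT_k\bigr|\le C(B+\sigma)\min\left\{1,\;
S\!\left(\frac{(k+1)r}{\delta}\right)+J^{\delta}\,r\sqrt{\frac{(k+1)H\log J}{J}}\right\}.
\]
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item The estimator does not depend on $\delta$, so the bound may be minimised over it. The choice $\delta=1/\log J$ gives $J^\delta=e$.
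\item The pre-treatment length does not appear. The first cohort may adopt at date~2.
\item If Assumption~\ref{a:wpt} holds at event time $K$, it holds at all earlier ones. The average of $\widehat{\ATT}_1,\dots,\widehat{\ATT}_K$ therefore obeys the bound with $k=K$, and $K$ may grow.
\item The proof uses $r$ only as a bound on the rank of $(h_{it})$. Any other known bound can replace it in the estimator and in the theorem. This covers large donor pools driven by a few factors, however weak.
\end{enumerate}

The next example shows why the criterion \eqref{eq:prog} replaces that of \textit{SCSA}.

\begin{example}[Inconsistency of partial pooling]\label{ex}\normalfont
Let $r=2$ and $k=0$, with no shocks and no treatment effects. Unit $j$ adopts at date $L+j$, where $L=J^4$. All outcomes are zero up to date $L$. At date $L+l$, the never-treated outcomes are $\pm(-1)^l$ and the outcome of unit $j$ is $(-1)^{j+l}/2$. The weights $(2\pm(-1)^j)/4$ fit exactly at all dates. With ridge parameter $\lambda=1/J$, every assumption of Theorem~3 of \citet{gug} holds.

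The weight matrix $\hat\Gamma$ in that theorem minimises $\nu q_{\rm pool}^2+(1-\nu)q_{\rm sep}^2+\lambda\|\Gamma\|_F^2$ over convex donor weights. Here $q_{\rm pool}^2$ and $q_{\rm sep}^2$ are pooled and unit-level mean squared pre-treatment gaps, and both are at most $4J/L$ for every $\Gamma$. If $\Gamma_0$ has uniform donor weights, then
\[
\|\hat\Gamma-\Gamma_0\|_F^2=\|\hat\Gamma\|_F^2-\|\Gamma_0\|_F^2\le4/J^2 .
\]
Under $\Gamma_0$ the alternating signs cancel, so the synthetic outcome of unit $j$ at adoption is at most $1/(J-j+2)$ in absolute value. Passing to $\hat\Gamma$ changes it by $O(J^{-1/2})$, and the intercept shifts are $O(J/L)$. The estimator therefore tends to $1/2$, although $\ATT_0=0$. The estimator of Theorem~\ref{thm:upper} has error $O(\sqrt{\log J/J})$ in the same design.
\end{example}

\begin{thm}[Lower bounds]\label{thm:lower}
Fix a calendar with $r\ge2$ and any estimator of $\ATT_k$, and put $\kappa=\min(B,\sigma)>0$. Each of the following holds for some process satisfying Assumptions~\ref{a:sutva}--\ref{a:shock}.
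\begin{enumerate}[(a)]
\item The absolute error is at least $B\,S(r)/6$ with probability at least $1/2$. The law of the shocks may be prescribed in advance.
\item With probability at least $c$, the absolute error is at least
\[
c\,\kappa\min\left\{1,\ \frac rH\sqrt{\frac{\log(e+J/r^2)}{J}}\right\}.
\]
\item Provided $r\le J^{1/4}$, the shocks are independent $N(0,\sigma^2)$ and the expected absolute error is at least
\[
c\,\kappa\,\frac{r\,\{\log(eJ/r^4)\}^{1/4}}{\sqrt J\,\log r}.
\]
\end{enumerate}
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item Part (a) is a multi-cohort form of the non-identification in \citet{liu}. With one cohort, two donors, no shocks and a long pre-treatment period, its construction meets all the assumptions of \citet{gug}. No change of estimator can therefore repair his theorem.
\item Part (b) uses dependent shocks. Part (c) shows that the nearly linear cost in $r$ remains under independent Gaussian shocks. It also shows that the rate $J^{-1/2}$ is unattainable for every calendar, even when $r=2$.
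\end{enumerate}

For a given calendar, let $\mathcal R$ be the minimax expected absolute error for $\ATT_k$ over the processes satisfying Assumptions~\ref{a:sutva}--\ref{a:shock}. An estimator is \emph{uniformly consistent} if its error tends to zero in probability uniformly over these processes.

\begin{thm}[Sharp consistency condition and minimax rate]\label{thm:sharp}
Fix $k\ge0$, $B,\sigma>0$ and $\zeta\in(0,1/2)$, and let constants depend on them. Let $r\ge2$.
\begin{enumerate}[(a)]
\item Along any sequence of calendars with $J\to\infty$ and $r\le J^{1/2-\zeta}$, a uniformly consistent estimator exists if and only if $S(r)\to0$. In that case $\widehat{\ATT}_k$ is one. If instead $r\ge H\sqrt J$, none exists.
\item For every calendar,
\[
\frac{c}{\log J}\le\frac{\mathcal R}{\min\{1,\ S(r)+r/\sqrt J\}}\le C\log J .
\]
\item Suppose the ratio of the largest to the smallest cohort size is bounded, and neither $G$ nor $r$ lies in the interval $(J^{1/2-\zeta},\sqrt{J\log J})$. Then
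\[
\mathcal R\asymp\min\left\{1,\ \frac rG+r\sqrt{\frac{\log J}{J}}\right\}.
\]
\end{enumerate}
The upper bounds in (b) and (c) are attained by $\widehat{\ATT}_k$.
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item For fixed $r$, the condition in (a) says that the largest cohort share tends to zero.
\item Lengthening the panel before the first adoption changes none of these rates.
\end{enumerate}

\section{Practical diagnostics}

The share $S((k+1)r)$ and the ratio $r/\sqrt J$ depend only on the calendar, and can be reported before any outcome is examined. When the share is large, small placebo gaps do not settle the matter. The two processes in Theorem~\ref{thm:lower}(a) fit perfectly, generate the same data, and have different effects. Conclusions then rest on a further restriction linking future donor trends to past ones, which should be stated. Discarding never-treated units lowers $r$, but is valid only if Assumption~\ref{a:wpt} still holds without them. Finally, a small $\hat W_{aa}$ permits large weights for cohort $g_a$, so sensitivity to $B$ should be reported whenever the truncation binds.

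\section{Conclusion}

Weighted parallel trends can support consistent estimation without an outcome model. When $r\le J^{1/2-\zeta}$, it does so exactly when no $r$ cohorts hold a non-vanishing share of the treated units. An intercept-shifted estimator with signed weights is then consistent, and it is minimax up to logarithmic factors for every calendar.

Three questions are not resolved here. The logarithmic factor is not determined for very unequal cohorts, or when $G$ or $r$ is near $\sqrt J$. If shocks are required to be independent, the nearly linear cost in $r$ is proved only for $r\le J^{1/4}$. No limit distribution is given.

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:upper}}

Two published inequalities are used. Let $A$ be a matrix with independent mean-zero entries. By \citet{latala},
\begin{equation}\label{eq:lat}
\E\|A\|\le C\Bigl\{\max_a\bigl(\textstyle\sum_b\E A_{ab}^2\bigr)^{1/2}+\max_b\bigl(\sum_a\E A_{ab}^2\bigr)^{1/2}+\bigl(\sum_{a,b}\E A_{ab}^4\bigr)^{1/4}\Bigr\}.
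\end{equation}
By the Hoffmann-J{\o}rgensen inequality \citep[Theorem 6.20]{lt},
\begin{equation}\label{eq:hj}
\E\|A\|^4\le C\bigl\{(\E\|A\|)^4+\E\max_{a,b}A_{ab}^4\bigr\}.
\end{equation}

\begin{proof}
Steps 1--5 concern one stratum, with $p$ cohorts whose sizes lie in $[n,2n)$. Note that $pn\le J$.

\paragraph{Step 1 (Low-rank form).}
Sum Assumption~\ref{a:wpt} over dates and use induction from the latest adoption date to the earliest. For each treated $j$ this gives
\[
\mu_{jt}=\alpha_j+\gamma_t+h_{jt}\qquad(t\le T_j+k),
\]
where the path $(h_{jt})_{t\le T}$ is a convex combination of the never-treated paths. The full matrix $(h_{it})$ thus has rank at most $r$ and entries bounded by $B$.

Let bars denote cohort means, and put
\[
f_t=\frac1{N_t}\sum_{i:T_i>t}(h_{it}-h_{i1}+\varepsilon_{it}-\varepsilon_{i1}),\qquad
\psi_g=\frac1{g-1}\sum_{s<g}(\bar h_{gs}+\bar\varepsilon_{gs}-f_s).
\]
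Define $p\times p$ matrices by $M_{ab}=\bar h_{g_a,g_b+k}-f_{g_b+k}-\psi_{g_a}$ and $E_{ab}=\bar\varepsilon_{g_a,g_b+k}$. Then
\begin{equation}\label{eq:dec}
X_{ab}=M_{ab}+E_{ab}\quad(a>b),\qquad X_{aa}=\bar\tau_{g_a,k}+M_{aa}+E_{aa}.
\end{equation}
The random matrix $M$ has rank at most $\rho$, and $|\E M_{ab}|\le B+2B+3B=6B$.

In both cases of Assumption~\ref{a:shock}, $\sum x_{it}\varepsilon_{it}$ has variance at most $\sigma^2\sum x_{it}^2$. So $\eta_{ab}=M_{ab}-\E M_{ab}$ has standard deviation at most
\[
\sigma\sqrt{2/N_{g_b+k}}+\sigma/\sqrt{n(g_a-1)}+\sigma\sqrt{2/N_{g_a-1}}\le4\sigma .
\]
Moreover $g_a-1\ge a$ and $N_{g_a-1}\ge N_{g_a+k}\ge(p-a)n$. With $\lambda=\|M\|/\sqrt J\le\|M\|_F/\sqrt J$, it follows that
\begin{equation}\label{eq:eta}
\sum_{a<p}\E|\eta_{aa}|\le8\sigma\sqrt{p/n},\qquad
\E\lambda\le\frac{p(6B+4\sigma)}{\sqrt J}\le6(B+\sigma)\sqrt{p/n}.
\end{equation}
Steps 2--4 are deterministic, so the dependence between $M$ and $E$ plays no role.

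\paragraph{Step 2 (Properties of the criterion).}
Let $V^\circ$ be $V$ with its diagonal set to zero. Then $\|V^\circ\|\le2$ on $\mathcal V$, and $q(R)=\max_{V\in\mathcal V}\tr(RV^\circ)$. Hence $q$ is a seminorm, and $q(R)\le2\|R\|_*$. Changing the signs of columns or of rows preserves $\mathcal V$. Therefore, for $V\in\mathcal V$,
\begin{equation}\label{eq:sign}
\sum_a\Bigl|\sum_{b<a}R_{ab}V_{ba}\Bigr|\le q(R),\qquad
\sum_b\Bigl|\sum_{a>b}V_{ba}R_{ab}\Bigr|\le q(R).
\end{equation}
For $V,W\in\mathcal V$, the product $V^\circ W$ is strictly upper triangular and has norm at most 2. By triangularity,
\[
(V^\circ W)[I]=V^\circ_{I^-\times I^-}\,W[I]+V[I]\,W_{I^+\times I^+},
\]
whose nuclear norm is at most $2\|W[I]\|_*+\|V[I]\|_*$. Thus $V^\circ W/3\in\mathcal V$. Since $\tr(WRV^\circ)=\tr(RV^\circ W)$,
\begin{equation}\label{eq:mult}
q(WR)\le3q(R)\qquad\text{for all }W\in\mathcal V .
\end{equation}

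\paragraph{Step 3 (Oracle unit and time weights).}
There exist $W^*,V^*\in\mathcal W$ with
\begin{equation}\label{eq:oracle}
\|W^*M\|\le\lambda,\qquad\|MV^*\|\le\lambda .
\end{equation}
If $M=0$, take the identity $I_p$. Otherwise factor $I_p+MM^\top/\lambda^2=UU^\top$, with $U$ upper triangular with positive diagonal, and put $W=U^{-1}$. Then
\begin{equation}\label{eq:chol}
WW^\top+(WM)(WM)^\top/\lambda^2=I_p,
\end{equation}
so $\|W\|\le1$ and $\|WM\|\le\lambda$. At most $\rho$ eigenvalues of $UU^\top$ differ from 1, and each is at most $1+J$. Hence $\det W\ge(1+J)^{-\rho/2}\ge J^{-\rho}$.

It remains to check the two block constraints. Partition all indices into two groups at the point where $I$ is cut. The upper right block of $WW^\top$ is $W_{12}W_{22}^\top$, and by \eqref{eq:chol} it has rank at most $\rho$. As $W_{22}$ is invertible, $W_{12}$ and its submatrix $W[I]$ have rank at most $\rho$. This gives $\|W[I]\|_*\le\rho$.

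Next, $2I_p-W-W^\top$ is positive semidefinite, and its principal submatrix on $I$ has off-diagonal block $-W[I]$. The nuclear norm of such a block is at most half the trace of the submatrix. The intervals at one depth are disjoint, so
\[
\sum_{I\in\mathcal I_\ell}\|W[I]\|_*\le\sum_a(1-W_{aa})\le-\log\det W\le\rho\log J .
\]
Thus $W^*=W$ lies in $\mathcal W$.

For $V^*$, factor $I_p+M^\top M/\lambda^2=U^\top U$ and put $V=U^{-1}$. Then $V^\top V+(MV)^\top(MV)/\lambda^2=I_p$. The same argument applies, with $(V^\top V)_{12}=V_{11}^\top V_{12}$.

\paragraph{Step 4 (Error of the fitted weights).}
For upper-triangular $W$, \eqref{eq:dec} gives $q(WX)=q(WM+WE)$. By \eqref{eq:mult}, the optimality of $\hat W$, and \eqref{eq:oracle},
\[
q(\hat WM)\le q(W^*X)+3q(E)\le q(W^*M)+6q(E)\le2\rho\lambda+6q(E).
\]
The definition of $\hat M_a$ and the triangularity of $V^*$ give
\begin{align*}
\hat W_{aa}(M_{aa}-\hat M_a)&=(\hat WM)_{aa}+\sum_{a'>a}\hat W_{aa'}E_{a'a},\\
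V^*_{aa}(\hat WM)_{aa}&=(\hat WMV^*)_{aa}-\sum_{b<a}(\hat WM)_{ab}V^*_{ba}.
\end{align*}
Also $\sum_a|(\hat WMV^*)_{aa}|\le\|\hat WMV^*\|_*\le\rho\lambda$. Put $\omega_a=\hat W_{aa}V^*_{aa}\in(0,1]$. Applying \eqref{eq:sign} to the two sums yields
\begin{equation}\label{eq:key}
\sum_a\omega_a|M_{aa}-\hat M_a|\le3\rho\lambda+7q(E),\qquad\prod_a\omega_a\ge J^{-2\rho}.
\end{equation}

\paragraph{Step 5 (Size of the noise).}
Let $E_I$ be the $I^+\times I^-$ block of $E$. Then
\begin{equation}\label{eq:block}
\E\|E_I\|^4\le C\sigma^4|I|^2/n^2 .
\end{equation}
In case (a) of Assumption~\ref{a:shock}, the entries are independent, with variances at most $\sigma^2/n$ and fourth moments at most $3\sigma^4/n^2$. So \eqref{eq:block} follows from \eqref{eq:lat} and \eqref{eq:hj}. In case (b), $y^\top E_Iz$ is sub-Gaussian with variance proxy $\sigma^2/n$ for all unit vectors $y,z$. Taking $1/4$-nets of the two spheres gives $\Pr(\|E_I\|>2\sigma x/\sqrt n)\le9^{|I|}e^{-x^2/2}$, and \eqref{eq:block} follows by integration.

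The blocks $I^+\times I^-$ partition the entries below the diagonal, so $\tr(EV^\circ)\le\sum_I\|V[I]\|_*\|E_I\|$. At depth $\ell$ there are at most $2^\ell$ intervals, each of length at most $2p/2^\ell$. For $V\in\mathcal V$,
\[
\sum_{I\in\mathcal I_\ell}\|V[I]\|_*^{4/3}\le\rho^{4/3}\min(2^\ell,\log J).
\]
H\"older's inequality at each depth, Jensen's inequality and \eqref{eq:block} now give
\begin{equation}\label{eq:noise}
\E q(E)\le C\rho\sigma\sqrt{\frac pn}\sum_{\ell\ge0}\min(2^\ell,\log J)^{3/4}\,2^{-\ell/4}
\le C\rho\sigma\sqrt{\frac{p\log J}{n}} .
\end{equation}

\paragraph{Step 6 (Sum over strata).}
By \eqref{eq:dec},
\[
\widehat{\ATT}_k-\ATT_k=\frac1J\sum_j\varepsilon_{j,T_j+k}+\sum_{\rm strata}\sum_a\pi_{g_a}\bigl(M_{aa}-[\hat M_a]\bigr).
\]
The first term has expected absolute value at most $\sigma/\sqrt J$. Since $|\E M_{aa}|\le6B$,
\[
\bigl|M_{aa}-[\hat M_a]\bigr|\le\min\{12B,\ |M_{aa}-\hat M_a|\}+|\eta_{aa}| .
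\]
This already proves the bound $C(B+\sigma)$.

Call cohort $g_a$ \emph{exceptional} if $a=p$ or $\omega_a<J^{-\delta}$. By \eqref{eq:key}, each size class has at most $m=(k+1)\lfloor1+2\rho/\delta\rfloor\le7(k+1)r/\delta$ exceptional cohorts. Their total share is at most $5S(m)$. This is clear if $G\le m$. Otherwise let $n_*$ be the $m$th largest cohort size. Cohorts larger than $n_*$ have total share at most $S(m)$. The remaining exceptional cohorts contain at most $\sum_{l:2^l\le n_*}m2^{l+1}\le4mn_*\le4JS(m)$ units.

Bound the minimum above by $12B$ for exceptional cohorts and by $J^\delta\omega_a|M_{aa}-\hat M_a|$ for the others. Use $\E|\eta_{pp}|\le4\sigma$ for the last cohort of each stratum. Since $\pi_{g_a}\le2n/J$, \eqref{eq:eta}, \eqref{eq:key} and \eqref{eq:noise} give
\[
\E\bigl|\widehat{\ATT}_k-\ATT_k\bigr|\le\frac{\sigma}{\sqrt J}+C(B+\sigma)\Bigl\{S(m)+\frac{J^\delta\rho\sqrt{\log J}}{J}\sum_{\rm strata}\sqrt{pn}\Bigr\}.
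\]
There are at most $(k+1)H$ strata and $\sum pn\le J$, so the last sum is at most $\sqrt{(k+1)HJ}$. Finally, $\rho\le3r$ and $S(m)\le7S((k+1)r/\delta)$.
\end{proof}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}
All three parts use one family of mean paths.

\paragraph{Step 1 (The family).}
Form $D=\lfloor r/2\rfloor\ge r/3$ pairs of never-treated units. Any leftover unit gets mean zero and weight zero. For each cohort choose $u_g,v_g\in\mathbb R^D$ with $\|u_g\|_1\le1$ and $\|v_g\|_\infty\le B$. The members of pair $a$ have means $\pm v_{ga}$ at each date $g+k$, and mean zero at all other dates. Units of cohort $g$ give them the weights
\[
\max(\pm u_{ga},0)+\frac{1-\|u_g\|_1}{2D}.
\]
Their untreated mean at date $g'+k$ is then $u_g^\top v_{g'}$, and Assumptions~\ref{a:wpt} and~\ref{a:bound} hold.

Choose the treatment effects so that all observed means are zero from adoption onwards. The array $\Theta(u,v)$ of observed means consists of the donor entries $\pm v_{ga}$, the entries $u_g^\top v_{g'}$ for units of cohort $g$ at dates $g'+k<g$, and zeros. The estimand is
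\begin{equation}\label{eq:target}
\ATT_k=-\sum_g\pi_gu_g^\top v_g .
\end{equation}

\paragraph{Step 2 (Part (a)).}
For $a\le\min(D,G)$, give the $a$th largest cohort $v_g=Be_a$ and $u_g=\pm e_a/2$. Here $e_a$ is a coordinate vector, and one sign is used for all $a$. Set the other vectors to zero. The array $\Theta$ does not depend on the sign, whereas $\ATT_k=\mp BS(D)/2$. For one of the signs, the error is at least $BS(D)/2\ge BS(r)/6$ with probability at least $1/2$.

\paragraph{Step 3 (Part (b): construction).}
From now on rescale so that $\kappa=1$. Select the $H'=\min(H,D)$ size classes with the most units, and let $s\ge H'/H$ be their total share. Assign each its own $d=\lfloor D/H'\rfloor$ coordinates. For a small absolute constant $c_1\le1/2$, put
\[
\Lambda=\max\bigl\{1,\lfloor\tfrac14\log_2(J/d^2)\rfloor\bigr\},\qquad
\beta=c_1\min\bigl\{1,\ d\sqrt{\Lambda/J}\bigr\}.
\]
Then $\beta2^\Lambda\le2c_1$, because $d/\sqrt J\le4^{-\Lambda}$ when $\Lambda\ge2$. Also $\Lambda\ge c\log(e+J/r^2)$. If $H'=H$, then $s=1$ and $d\ge r/(6H)$. Otherwise $d=1$, $s\ge r/(3H)$ and $\beta=c_1\sqrt{\Lambda/J}$. In both cases it suffices to prove a lower bound of order $s\beta$.

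The selected classes with fewer than $d\Lambda$ cohorts contain at most $r\Lambda$ cohorts in total. If their share is at least $s/2$, then $S(r)\ge s/(2\Lambda)\ge s\beta/2$, and part (a) suffices. Assume therefore that the other selected classes have share at least $s/2$.

Take such a class, with $p\ge d\Lambda$ cohorts whose sizes lie in $[n,2n)$. Split it in calendar order into blocks $b=1,\dots,\Lambda$, where block $b$ has $p_b\in[d,2p/\Lambda]$ cohorts. Independently for every block and class, draw a standard Gaussian $p_b\times d$ matrix $\Phi_b$. Let $\Xi_b$ be its Euclidean projection onto the convex set
\[
\bigl\{\Xi:\ \|\Xi\|\le C_1\sqrt{p_b},\ \text{all entries of $\Xi$ lie in }[-1,1]\bigr\}.
\]
If $x_g$ is the row of $\Xi_b$ belonging to cohort $g$, set
\[
u_g=2^{-b}x_g/d,\qquad v_g=\beta2^bx_g
\]
on the coordinates of the class. All other coordinates and vectors are zero. These choices satisfy the constraints of Step~1.

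By \eqref{eq:lat} and $d\le p_b$, an absolute $C_1$ can be chosen so that the sign matrix of $\Phi_b$ lies in the convex set with probability at least $1/2$. Let $A$ be the sign matrix on that event and zero otherwise. The projection satisfies $\|\Phi_b-\Xi_b\|_F\le\|\Phi_b-A\|_F$. Since Gaussian signs and magnitudes are independent,
\[
2\E\langle\Phi_b,\Xi_b\rangle\ge2\E\langle\Phi_b,A\rangle-\E\|A\|_F^2\ge\bigl(2\sqrt{2/\pi}-1\bigr)p_bd/2 .
\]
Cauchy--Schwarz gives $\E\|\Xi_b\|_F^2\ge p_bd/50$. By \eqref{eq:target}, $-\ATT_k=\beta\sum_g\pi_g\|x_g\|_2^2/d$ lies in $[0,s\beta]$ and has mean at least $s\beta/200$. Hence
\begin{equation}\label{eq:gap}
\Pr\bigl(|\ATT_k|\ge s\beta/400\bigr)\ge1/400 .
\end{equation}

\paragraph{Step 4 (Part (b): the signal is an admissible shock).}
The projection commutes with changing the sign of a row. Every treated entry of $\Theta$ involves two different cohorts, so $\E\Theta=0$.

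Now perturb the matrices $\Phi_b$ of one class by amounts $\Delta_b$ in Frobenius norm. Each $\Xi_b$ moves by at most $\Delta_b$, and $\Xi_b\Xi_{b'}^\top$ moves by at most $C_1\sqrt{2p/\Lambda}\,(\Delta_b+\Delta_{b'})$. Only pairs with $b'\le b$ enter $\Theta$. Its squared change in Frobenius norm is therefore at most
\[
2\beta^24^\Lambda\sum_b\Delta_b^2+2n\,\frac{\beta^2}{d^2}\,\frac{2C_1^2p}{\Lambda}\sum_{b'\le b}4^{b'-b}(\Delta_b+\Delta_{b'})^2
\le Cc_1^2\sum_b\Delta_b^2 ,
\]
using $np\le J$ and $\beta^2/d^2\le c_1^2\Lambda/J$. Different classes affect disjoint entries. For small $c_1$, the array $\Theta$ is thus a 1-Lipschitz function of a standard Gaussian vector. A real $L$-Lipschitz function $F$ of such a vector satisfies $\E e^{F-\E F}\le e^{L^2/2}$ \citep[Theorem 5.5]{blm}. So $\Theta$ satisfies Assumption~\ref{a:shock}(b).

The data $Y=\Theta$ now have two explanations. In the first, all means and effects are zero and $\varepsilon=\Theta$. In the second, $(u,v)$ is drawn as in Step~3 and there are no shocks. On the event in \eqref{eq:gap}, any function of $\Theta$ misses one of the two estimands by at least $s\beta/800$. This happens with probability at least $1/800$ either under the first process or under some member of the second family.

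\paragraph{Step 5 (Part (c): priors).}
Adding independent noise cannot increase total variation distance, so take $\sigma=1$. Let $d=D$ and $m=\lceil\log_2(2d)\rceil$. Bernstein's inequality states that $|P'(0)|\le m\max_{[-1,1]}|P|$ for polynomials of degree at most $m$. By the Hahn--Banach and Riesz theorems, the functional $P\mapsto P'(0)$ is represented by a signed measure on $[-1,1]$ of total variation at most $m$. This measure has total mass zero. Normalising its positive and negative parts gives probability measures $Q_0,Q_1$ whose moments of orders $2,\dots,m$ agree and whose means differ by at least $2/m$.

Redefine
\[
\Lambda=\tfrac18\log\frac{eJ}{d^4},\qquad\beta=\frac{\Lambda^{1/4}}{10\sqrt J},\qquad
F_g=\sum_{g'\le g}\pi_{g'},\qquad\phi_g=n_g^{1/4}e^{\Lambda F_g}\ge1 .
\]
Draw independent uniform signs $x_{ga}$. Draw $\theta_1,\dots,\theta_d$ independently, either all from $Q_0$ or all from $Q_1$. Set
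\[
u_{ga}=\frac{x_{ga}}{d\phi_g},\qquad v_{ga}=\theta_a\beta d\phi_gx_{ga}.
\]
Since $4\Lambda\le e^{4\Lambda}$,
\begin{equation}\label{eq:donor}
4\beta^4d^4\sum_g\phi_g^4\le4\beta^4d^4Je^{4\Lambda}\le10^{-4}e .
\end{equation}
In particular $|v_{ga}|\le1$, so the constraints of Step~1 hold. By \eqref{eq:target}, $\ATT_k=-\beta\sum_a\theta_a$.

\paragraph{Step 6 (Part (c): distance between the mixtures).}
The array $\Theta$ is a sum of $d$ independent terms, one for each coordinate. Consider one term $\theta A(x)$ observed alone in Gaussian noise. Let $x,x'$ be independent sign vectors and put $z_g=x_gx'_g$. The inner product $\xi=\langle A(x),A(x')\rangle$ equals
\[
\xi=2\beta^2d^2\sum_g\phi_g^2z_g+\beta^2\sum_{g'+k<g}\sqrt{n_gn_{g'}}\,e^{-2\Lambda(F_g-F_{g'})}z_gz_{g'} .
\]
Comparison with an integral gives $\sum_{g>g'}n_ge^{-4\Lambda(F_g-F_{g'})}\le J/(4\Lambda)$. Together with \eqref{eq:donor}, this shows that $\E\xi^2\le10^{-4}(e+1/4)$. Also $\E\xi=0$. A polynomial of degree two in independent signs satisfies $(\E|\xi|^l)^{1/l}\le(l-1)(\E\xi^2)^{1/2}$ for $l\ge2$ \citep[Theorem 9.21]{od}. Hence $|\E\xi^l|/l!\le16^{-l}$.

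Let $\mathcal L_0,\mathcal L_1$ be the likelihood ratios of the two one-term mixtures with respect to pure noise. The Gaussian moment generating function gives
\[
\E_{\rm noise}(\mathcal L_1-\mathcal L_0)^2=\sum_{l\ge0}\Bigl(\int\theta^l\,d(Q_1-Q_0)\Bigr)^2\frac{\E\xi^l}{l!}\le4\sum_{l>m}16^{-l}.
\]
The term $l=1$ vanishes because $\E\xi=0$, and the other terms with $l\le m$ vanish by the choice of $Q_0,Q_1$. The total variation distance is therefore at most $4^{-m}$.

Switch the $d$ coordinates from $Q_0$ to $Q_1$ one at a time. At each switch the other coordinates only add an independent array. The full mixtures are thus within $d4^{-m}\le1/(2m)$ in total variation.

Any estimator may be truncated to $[-d\beta,d\beta]$ without increasing its error. Its expectations under the two mixtures then differ by at most $d\beta/m$, while those of $\ATT_k$ differ by at least $2d\beta/m$. One of the two Bayes risks is at least $d\beta/(2m)$. Since $r/3\le d\le r$ and $m\le C\log r$, part (c) follows.
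\end{proof}

\subsection{Theorem \ref{thm:sharp}}

\begin{proof}
Throughout, use $S(yx)\le\lceil y\rceil S(x)$ and $H\le1+\log_2J$.

\paragraph{Step 1 (Consistency).}
If $r\le J^{1/2-\zeta}$, Theorem~\ref{thm:upper} with $\delta=\zeta/2$ bounds the expected error by $C\{S(r)+J^{-\zeta/2}\log J\}$. This proves sufficiency in (a). Necessity is Theorem~\ref{thm:lower}(a), and the claim for $r\ge H\sqrt J$ is Theorem~\ref{thm:lower}(b).

\paragraph{Step 2 (Arbitrary calendars).}
The upper bound in (b) is Theorem~\ref{thm:upper} with $\delta=1/\log J$. The lower bound follows from Theorem~\ref{thm:lower}(a) and (b).

\paragraph{Step 3 (Comparable cohorts).}
Here $H$ is bounded and $S(r)\asymp\min(1,r/G)$. If $r\ge\sqrt{J\log J}$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) give $\mathcal R\asymp1$. If $r\le J^{1/2-\zeta}$, then $\log(e+J/r^2)\ge2\zeta\log J$, so Theorem~\ref{thm:lower}(a) and (b) give the lower bound in (c).

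For the upper bound there are two cases. If $G\le J^{1/2-\zeta}$, take $\delta=\zeta/2$, and both terms in Theorem~\ref{thm:upper} are $O(r/G)$. If $G\ge\sqrt{J\log J}$, take $\delta=1/\log J$, and both terms are $O(r\sqrt{\log J/J})$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abadie et~al., 2010]{adh}
Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. {\em Journal of the American Statistical Association}, 105:493--505.

\bibitem[Arkhangelsky et~al., 2021]{sdid}
Arkhangelsky, D., Athey, S., Hirshberg, D.~A., Imbens, G.~W., and Wager, S. (2021). Synthetic difference-in-differences. {\em American Economic Review}, 111:4088--4118.

\bibitem[Arkhangelsky and Samkov, 2024]{as}
Arkhangelsky, D. and Samkov, A. (2024). Sequential synthetic difference in differences. arXiv:2404.00164.

\bibitem[Armstrong et~al., 2022]{awz}
Armstrong, T.~B., Weidner, M., and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

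\bibitem[Azoury and Warmuth, 2001]{aw}
Azoury, K.~S. and Warmuth, M.~K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. {\em Machine Learning}, 43:211--246.

\bibitem[Ben-Michael et~al., 2022]{bfr}
Ben-Michael, E., Feller, A., and Rothstein, J. (2022). Synthetic controls with staggered adoption. {\em Journal of the Royal Statistical Society: Series B}, 84:351--381.

\bibitem[Bordino et~al., 2026]{bbk}
Bordino, A., Berrett, T.~B., and Klopp, O. (2026). Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

\bibitem[Boucheron et~al., 2013]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). {\em Concentration Inequalities}. Oxford University Press.

\bibitem[Chen, 2023]{chen}
Chen, J. (2023). Synthetic control as online linear regression. {\em Econometrica}, 91:465--491.

\bibitem[Doudchenko and Imbens, 2016]{di}
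Doudchenko, N. and Imbens, G.~W. (2016). Balancing, regression, difference-in-differences and synthetic control methods: A synthesis. NBER Working Paper 22791.

\bibitem[Ferman, 2021]{ferman}
Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. {\em Journal of the American Statistical Association}, 116:1764--1772.

\bibitem[Ferman and Pinto, 2021]{fp}
Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. {\em Quantitative Economics}, 12:1197--1221.

\bibitem[Guggisberg, 2025]{gug}
Guggisberg, M. (2025). Consistency of an intercept-shifted synthetic-control estimator under weighted parallel trends. arXiv:2508.05604.

\bibitem[Hirshberg, 2021]{hirsh}
Hirshberg, D.~A. (2021). Least squares with error in variables. arXiv:2104.08931.

\bibitem[Lata{\l}a, 2005]{latala}
Lata{\l}a, R. (2005). Some estimates of norms of random matrices. {\em Proceedings of the American Mathematical Society}, 133:1273--1282.

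\bibitem[Ledoux and Talagrand, 1991]{lt}
Ledoux, M. and Talagrand, M. (1991). {\em Probability in Banach Spaces}. Springer.

\bibitem[Lepski et~al., 1999]{lns}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, 113:221--253.

\bibitem[Liu, 2025]{liu}
Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

\bibitem[O'Donnell, 2014]{od}
O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[Vovk, 2001]{vovk}
Vovk, V. (2001). Competitive on-line statistics. {\em International Statistical Review}, 69:213--248.

\end{thebibliography}
\end{document}
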